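# The Limits of U-Learnability When the Time-Bound Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In the U-learnability model of Muggleton and Page, a program and its time-bound $c|r|n^d$ are drawn from a prior. The learner may use average time polynomial in this bound, but is not told the bound. The original positive results fix the degree $d$ and give the coefficient $c$ a finite range or a polynomial tail. This paper determines how far these restrictions can be relaxed. We use the prediction variant of the model, with time constants uniform over sample sizes and distributions.

Firstly, let the prior on programs decay exponentially with length, and let $(c,d)$ be independent of the program. Deterministic learning under every family of example distributions is then possible if and only if $d$ is bounded and $\log c$ has a polynomial tail. Secondly, some prior is learnable in average-case polynomial time, but not by any deterministic learner in worst-case polynomial time. Neither result needs a complexity assumption. Thirdly, the family of priors under which the description length of the program and time-bound has finite variance is learnable if and only if $\mathrm{EXP}=\mathrm{BPP}$. Here the sample size may depend polynomially on the mean length of the examples. The equivalence already holds for one natural prior and one example distribution. For logic programs, the equivalence for the family also holds in speed-up learning.

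## 1 Introduction

A learner of arbitrary programs can hardly be asked to run much faster than its target. Muggleton and Page [14] built this observation into *U-learnability*. Each target carries a time-bound, and the learner's time must be polynomial in that bound on average over a prior. They showed that time-bounded logic programs are learnable under two families of priors, for any family of example distributions. In both families the degree of the time-bound is fixed. They asked what happens under more slowly decreasing priors, and expected negative results to come from average-case NP-hardness or from cryptography.

Later work supports this expectation when the learner is given the time-bound. Average-case hardness of learning on efficiently samplable instances is then tied to one-way functions, as shown by Blum et al. [4] and by Hirahara and Nanashima [8]. There are barriers to basing hardness of improper learning on NP-hardness [1], although Blanc et al. [3] derive trade-offs between time and sample size from the exponential hardness of NP. Rajgopal and Santhanam [16] prove lower bounds for exponential-time concept classes, but their learners are allowed less time than the targets need.

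U-learning has a further source of difficulty. The learner does not know how much time it is entitled to. Any sample might have been labelled by a large, fast lookup table, and this possibility forces the learner to stop early. A short, slow program can then defeat it. We obtain four results from this tension.

- For exponential priors on programs and independent time-bounds, we characterise the distributions on time-bounds that deterministic learners can tolerate under every family of example distributions (Theorem 7). The coefficient may be exponentially larger than in [14], but the degree must be bounded, however improbable large degrees are.
- For deterministic learners, average-case time is strictly stronger than worst-case time (Theorem 8). This confirms, with no complexity assumption, the value of a central feature of the model.
- Priors whose descriptions of program and time-bound have lengths of finite variance are learnable just if $\mathrm{EXP}=\mathrm{BPP}$ (Theorem 13). Thus hardness of improper average-case learning, for a learner allowed more time than its target, is equivalent to a worst-case assumption that would hold even if $\mathrm P=\mathrm{NP}$.
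- For logic programs, this equivalence persists when the learner is given a program logically equivalent to the target (Theorem 16).

Two lines of work are closest to ours. Ryabko [18] and Soloveichik [19] showed that computable learners of all computable concepts need more examples than statistical considerations require. Soloveichik left the treatment of running time open. Our Lemma 6 is a resource-bounded form of his diagonal construction. The matching algorithm is Levin's search [12], whose predictive loss on sequences was studied by Filan et al. [6].

The other line concerns Levin's complexity $Kt$. Liu and Pass [13] showed that computing it is hard on average for errorless algorithms just if $\mathrm{EXP}\ne\mathrm{BPP}$, whereas hardness for algorithms that may err corresponds to one-way functions (see also [17]). Theorem 13 is a counterpart for learning and relies on the same generators [10, 21]. Our learners are allowed to err, and the time condition takes over the role of errorlessness.

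Section 2 fixes the model. Section 3 proves the results without background knowledge, and Section 4 describes what they leave open. Section 5 treats speed-up learning, and Section 6 concludes.

## 2 U-learnability model

### 2.1 Preliminaries

Programs $r\in R$ are non-empty strings over a finite alphabet. Examples $x\in X$ are strings of length at least 2 over a finite alphabet. Let $t_r(x)$ be the number of steps in which $r$ accepts $x$, or $\infty$ if it does not accept. Logarithms are to base 2. The letter $a$ denotes a constant, which may be enlarged as needed.

**Definition 1 (Standard universal representation)** *A representation is* standard *if there is a polynomial-time injection $z\mapsto\bar z$ from non-empty bit strings to $X$, with $|z|\le|\bar z|\le a|z|$, and the following hold.*

1. **Evaluation.** *Whether $r\in R$ and $t_r(x)\le t$ is decidable in time polynomial in $|r|+|x|+t$.*
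2. **Simulation.** *For each Turing machine $V$ there are a constant $a_V$ and distinct programs $r(V,K)$, one for each bit string $K$, of length at most $a_V(|K|+1)$. The program $r(V,K)$ accepts $\bar z$ just if $V$ accepts $(K,z)$. If $V$ accepts in $t$ steps, the program accepts within $(t+|K|+|z|+1)^{a_V}$ steps.*
3. **Tables.** *For each $j\ge1$ and $y\in\{0,1\}^{2^j}$ there is a program $\mathrm{tab}(y)$ of length at most $aj2^j$. It accepts $\bar z$ just if $z$ has a $j$-bit prefix $u$ with $y_u=1$, and then does so within $a|\mathrm{tab}(y)||\bar z|$ steps.*

**Example 2 Logic programs are standard.** Consider definite programs over a sufficiently large finite alphabet. Let $t_r(x)$ count the unification attempts made by breadth-first SLD resolution, and let $\bar z=q(f_{z_1}(\cdots f_{z_n}(\mathit{nil})\cdots))$. Evaluation is polynomial when subterms are shared. The program $r(V,K)$ is a fixed deterministic interpreter for Turing machines [20], with one fact holding $V$ and $K$. The program $\mathrm{tab}(y)$ contains a fact $q(f_{u_1}(\cdots f_{u_j}(Z)\cdots))$ for each $u$ with $y_u=1$, and one irrelevant fact to keep it non-empty.

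The usual efficient universal Turing machines are also standard. There $r(V,K)$ is a code for $V$ followed by $K$, and $\mathrm{tab}(y)$ is a code for a lookup routine followed by $y$.

We fix a standard representation and identify $z$ with $\bar z$.

### 2.2 Protocol

A target is a triple $(r,c,d)$, where $c$ and $d$ are positive integers. Following [14, Definition 10], its time-bound is $p(n)=c|r|n^d$. It labels $x$ positive just if $t_r(x)\le p(|x|)$. Its *description length* is
$$\lambda=|r|+\lceil\log c\rceil+d .$$

The Teacher draws a target from a prior $D_F$, and draws $x_1,\dots,x_{m+1}$ independently from a distribution $D_G$. The learner $L$ receives these examples and the first $m$ labels, and predicts the last label. Let $\mathrm{err}(m)$ be its probability of error and $T$ its running time, and let $M=\sum_{i\le m+1}p(|x_i|)$. As in [14], learners are deterministic unless stated otherwise.

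We write $\pi\times\nu$ for the prior that draws $r$ from $\pi$ and, independently, $(c,d)$ from $\nu$.

### 2.3 Definition of U-predictability

**Definition 3 U-predictability.** *Let $F$ and $G$ be families of priors and of example distributions, whose members have parameters $n_F,n_G\ge1$. The pair $(F,G)$ is* U-predictable *if there are a learner and constants $B\ge1$ and $0<\delta\le1$ such that the following hold for every $D_F\in F$ and $D_G\in G$.*

**Time complexity.** *For every $m$, $\mathbb E[T^\delta/M]\le B$.*

**Correctness.** *For every $m\ge B(n_Fn_G)^{1/\delta}$, $\mathrm{err}(m)\le Bm^{-\delta}$.*

This is the prediction variant of [14], with two points made explicit. Firstly, the constant in the time condition is independent of $m$ and of the distributions. Mere finiteness for each $m$ would allow the learner $2^m$ steps. Secondly, the time spent classifying $x_{m+1}$ is counted. Otherwise a learner with a universal hypothesis language could leave all its work to the hypothesis.

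A single distribution is treated as a family with parameter 1. The family $G_{\rm all}$ contains every example distribution, with parameter 1. U-predictability under $G_{\rm all}$ is thus the same as U-predictability under every family. The family $G_{\rm len}$ contains every distribution of finite mean length, with that mean as its parameter.

A random variable $Z$ has a *polynomial tail* if $\Pr[Z\ge\ell]=O(\ell^{-\beta})$ for some $\beta>0$.

We use the Blumer Bound [5] in expectation. Among $H$ fixed hypotheses, the largest error of one consistent with $m$ examples has expectation at most
$$\int_0^\infty\min(1,He^{-\epsilon m})\,d\epsilon=\frac{1+\ln H}{m}.$$

If $\nu$ has infinite support, then its support contains a pair $(c_1,d_1)$ with $c_1\ge a$ or $d_1\ge2$. We fix such a pair. It gives every table enough time on strings of length at least $a$.

## 3 Results for simple U-learnability

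### 3.1 Exponentially decreasing priors

**Definition 4 (Exponential prior)** *A distribution $\pi$ on $R$ is* exponential *if $\pi(r)\ge2^{-a|r|}$ for all $r$, and $\pi[|r|\ge k]\le a2^{-k/a}$ for all $k$.*

An instance is the prior of [14, Example 12] that is uniform on the programs of each length.

The algorithm in Figure 1 has two settings, an integer $d_0\ge0$ and a penalty $\varphi$, which is either $\varphi(k)=k$ or $\varphi(k)=2^k$.

> **The search algorithm**
>
> Input: labelled examples $x_1,\dots,x_m$ and an unlabelled example $x_{m+1}$.
> Output: a label for $x_{m+1}$.
>
> 1. Let $n=\max_{i\le m}|x_i|$. Give each hypothesis $(r,c,d)$ the score $\varphi(|r|)+\lceil\log c\rceil+\max(0,d-d_0)\lceil\log n\rceil$.
> 2. For $k=1,2,\dots$, test the hypotheses of score $k$, stopping at the first one, $h$, that is consistent with the labelled examples.
> 3. If $|x_{m+1}|\le n$, output the label given by $h$. Otherwise output 0.

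Figure 1: Levin search with an adjustable score

**Lemma 5 (Analysis of the search)** *For any target $(r,c,d)$, the algorithm takes time $T\le(2^{\varphi(|r|)}M)^{O(1)}$. Let $\kappa$ be the score of the target. For any example distribution and any integer $k\ge2$, the probability of error is at most*
$$\Pr[\kappa>k]+O(\varphi^{-1}(k)/m).$$

**Proof:**

**Time complexity.** A hypothesis $(r',c',d')$ of score at most $k$ has $|r'|\le k$, $c'\le2^k$ and $d'\le d_0+k$. There are $2^{O(k)}$ such hypotheses, and each has time-bound at most $k4^kn^{d_0}$ at length $n$. The search stops by stage $\kappa$, and
$$2^\kappa\le2^{\varphi(|r|)}\cdot2c\cdot n^{2d}\le2^{\varphi(|r|)+1}M^2 .$$
The total length of the examples is at most $M$, so the time bound follows.

**Correctness.** Fix $r'$ and $d'$. The set of examples labelled positive grows with $c'$. Consider the values of $c'$ whose false positives have probability above $\epsilon/2$. If there are any, their sets of false positives are nested, so the intersection has probability at least $\epsilon/2$. None of these hypotheses is consistent unless the sample misses that intersection. The same argument applies to false negatives. Hence the probability that some $c'$ gives a consistent hypothesis with error above $\epsilon$ is at most $2e^{-\epsilon m/2}$.

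At most $H=2^{O(\varphi^{-1}(k))}(d_0+k)$ pairs $(r',d')$ can occur in a hypothesis of score at most $k$, whatever $n$ is. Take a union bound over these pairs and integrate over $\epsilon$. The expected largest error of a consistent hypothesis of this kind is at most $2(1+\ln 2H)/m$. When $\kappa\le k$, the hypothesis $h$ is of this kind, and it does not depend on $x_{m+1}$. Finally, $|x_{m+1}|>n$ has probability at most $1/(m+1)$ by symmetry. □

The next lemma shows that some charge for running time is unavoidable. A learner runs in *worst-case time* if $T\le M^{O(1)}$ for every target of positive probability and every sample.

**Lemma 6 (Diagonal bound)** *Let $\pi$ be positive on $R$, and let $\nu$ have infinite support. Suppose that under $\pi\times\nu$ either*

- *$\pi$ is exponential and $L$ meets the time condition for all finitely supported example distributions, or*
- *$L$ runs in worst-case time.*

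*Then there are constants $C,\gamma>0$ with the following property. For every $m$, every power of two $s$ with $4\le s\le m$, and every $n\ge C\log m$, some distribution on $n$-bit strings gives*
$$\mathrm{err}(m)\ \ge\ \gamma\,\frac sm\;\nu\big[\,cn^d\ge(nm^s)^C\,\big].$$

**Proof:** Let $s=2^j$. Use the $s$ strings $uw$ with $u\in\{0,1\}^j$. The common suffix $w$ encodes $j$ and $m$, is readable from the right, and is padded to give total length $n$. The strings with $u\ne0^j$ are *light* and have probability $1/(4m)$ each. The remaining probability goes to $0^jw$.

Call a sequence of $m$ examples *sparse* if at most $s/2$ of its members are light. The expected number of light members is below $s/4$, so the sample is sparse with probability at least $1/2$. There are at most $(ms+1)^{s/2}=m^{O(s)}$ sparse sequences. Each has probability at least
$$(4m)^{-s/2}\Big(1-\frac{s}{4m}\Big)^m=m^{-O(s)} .$$

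We first bound the time taken by $L$. For every $y\in\{0,1\}^s$, the target $(\mathrm{tab}(y),c_1,d_1)$ gives $uw$ the label $y_u$ and has $M\le(nm)^{O(1)}$. In the first case of the lemma, this target has probability at least $2^{-O(js)}\ge m^{-O(s)}$. Each single term of the expectation $\mathbb E[T^\delta/M]$ is at most $B$. Therefore
$$T\le(nm^s)^{O(1)}\tag{1}$$
for every $y$, every sparse sequence and every test string. In the second case, (1) is immediate.

For each $y$, let $\eta(y)$ be the probability that the sample is sparse and $L$ errs, when the labels are given by $y$. A sparse sequence omits at least $s/2-1\ge s/4$ light strings. For uniform $y$, the label of an omitted string is independent of the learner's input. So the average of $\eta(y)$ is at least
$$\frac12\cdot\frac s4\cdot\frac1{4m}\cdot\frac12=\frac{s}{64m}.$$

Now define a machine $V$. On input $uw$ it reads off $j$, $m$ and $n$. It computes every $\eta(y)$ exactly, by running $L$ on all sparse sequences and all test strings. It selects the first $y^*$ that maximises $\eta$, and accepts just if $y^*_u=1$. By (1), this takes $(nm^s)^{O(1)}$ steps.

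Let $r^*$ be the program for $V$ with empty $K$. This one program serves all $m$, $s$ and $n$. For a suitable $C$, it accepts the strings with $y^*_u=1$ within $(nm^s)^C$ steps. Hence every target $(r^*,c,d)$ with $cn^d\ge(nm^s)^C$ labels according to $y^*$. The lemma follows with $\gamma=\pi(r^*)/64$. □

**Theorem 7 The time-bounds that an exponential prior can support.** *Let $\pi$ be exponential, and consider deterministic learners.*

1. *The pair $(\pi\times\nu,G_{\rm all})$ is U-predictable if and only if, under $\nu$, $d$ is bounded and $\log c$ has a polynomial tail.*
2. *If $d$ and $\log c$ have polynomial tails, then $(\pi\times\nu,G_{\rm len})$ is U-predictable.*
3. *Let $d$ be unbounded, with $\mathbb E[d+\log c]<\infty$. Let $n$ be large and $\log n\le m\le n^{1/4}$. Every learner that meets the time condition under $G_{\rm all}$ has error $\Omega\big(\frac{\log n}{m\log m}\big)$ on some distribution over $n$-bit strings. One such learner has error $O\big(\frac{\log n}{m}\big)$ on all these distributions. Without the time condition, error $O(1/m)$ is attainable.*

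**Proof:** For the positive statements, use Figure 1 with $\varphi(k)=k$. For sufficiently small $\delta$, Lemma 5 gives $T^\delta/M\le2^{|r|/(2a)}$. This has finite expectation under $\pi$, so the time condition holds.

*Part 1, sufficiency.* Let $d_0$ bound $d$. Then $\kappa=|r|+\lceil\log c\rceil$ has a polynomial tail. Taking $k=\lceil\sqrt m\,\rceil$ in Lemma 5 gives error $m^{-\Omega(1)}$.

*Part 1, necessity.* Both conditions hold if $\nu$ has finite support. Otherwise apply Lemma 6 with $s=m$ a large power of two.

Taking $n=m^m$ gives $\gamma\,\nu[d\ge2C]\le Bm^{-\delta}$. As $m$ is arbitrarily large, $d<2C$ with probability 1.

Taking $n=m$ gives $\gamma\,\nu[\log c\ge C(m+1)\log m]\le Bm^{-\delta}$. For large $\ell$, choose $m$ between $\sqrt\ell/2$ and $\sqrt\ell$. Then $\nu[\log c\ge\ell]=O(\ell^{-\delta/2})$.

*Part 2.* Take $d_0=0$. For $m\ge n_G$, Markov's Inequality gives $n\le m^3$ except with probability $1/m$. In that event
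$$\kappa\le|r|+\log c+1+d(3\log m+1).$$
Again $k=\lceil\sqrt m\,\rceil$ gives error $m^{-\Omega(1)}$.

*Part 3.* Let $s$ be the largest power of two not exceeding $\log n/\log m$. Then $4\le s\le m$ and $m^s\le n$. Lemma 6 gives error at least $\gamma(s/m)\,\nu[d\ge2C]$, and the last factor is a positive constant.

For the upper bound, every target has $\kappa=O(\lambda\log n)$. Apply Lemma 5 to each target with this bound as $k$, and average over the prior.

Without the time condition, predict with a consistent hypothesis of least description length. The Blumer Bound gives error $O(\mathbb E[\lambda]/m)$. □

When $\pi$ is exponential and $\nu$ is supported on finitely many bounds of one degree, as in [14, Example 12], averaging the running time is unnecessary. Stopping Figure 1 at score $\lceil\log m\rceil$, with $d_0$ equal to that degree, gives worst-case time and error $m^{-\Omega(1)}$. For other priors averaging is essential.

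**Theorem 8 Average-case time is strictly stronger.** *There is a prior that is U-predictable under $G_{\rm all}$, but is not U-predictable by any deterministic learner running in worst-case time, even under $G_{\rm len}$.*

**Proof:** Let $\pi(r)$ be proportional to $2^{-2^{|r|}}$. Let $d=1$, and let $c=2^{2^i}$ with probability proportional to $i^{-2}$, for $i\ge1$.

Use Figure 1 with $\varphi(k)=2^k$ and $d_0=1$. For small $\delta$ we have $T^\delta/M\le2^{2^{|r|}/2}$, which has finite expectation. The score of the target is $2^{|r|}+2^i$. Lemma 5 with $k=2^{\lceil\sqrt m\rceil}$ gives error $O(m^{-1/2})$.

Now let $L$ run in worst-case time. Apply Lemma 6 with $s=m$ a large power of two and $n=\lceil C\log m\rceil$. Since $(nm^m)^C\le2^{m^2}$,
$$\mathrm{err}(m)\ge\gamma\Pr[i\ge2\log m]=\Omega(1/\log m).$$
Here $n_G=O(\log m)$, so the correctness condition applies to all large $m$, and it is violated. □

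### 3.2 Slowly decreasing priors

Muggleton and Page [14, Section 4] propose combining exponentially many hypotheses of each size with a distribution on sizes that has only finite variance. We apply this proposal to the whole description of the target.

**Definition 9 The distribution family $D_H$, and broad priors.** *The family $D_H$ contains every prior under which $\lambda$ has finite variance. The parameter of a prior is the larger of the mean and the standard deviation of $\lambda$.*

*A distribution $\pi$ is* broad *if $\pi(\mathrm{tab}(y))\ge2^{-|y|}|y|^{-a}$ for every table, and for each $V$ there is $\gamma_V>0$ such that*
$$\pi(r(V,K))\ge\gamma_V2^{-|K|}(|K|+1)^{-a}\quad\text{for all }K.$$
*A distribution $\nu$ is* broad *if $\nu[\log c+d\ge\ell]\ge\ell^{-a}$ for all $\ell\ge2$.*

**Example 10 Broad priors in $D_H$.** On a universal Turing machine, draw a length $\ell$ with probability proportional to $\ell^{-4}$, and then a uniform program of that length. This $\pi$ is broad. For $\nu$, let $c=1$ and draw $d$ with probability proportional to $d^{-4}$. Alternatively, let $d=1$ and draw $c=2^i$ with probability proportional to $i^{-4}$. In both cases $\nu$ is broad and $\pi\times\nu\in D_H$.

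Every standard representation has a broad $\pi$ whose lengths have finite variance, obtained by mixing two distributions. The first draws $j$ with weight $2^{-3j}$ and then a uniform table. The second draws the $i$th machine $V$ with weight $2^{-i}a_V^{-2}$, a length $k$ with weight $(k+1)^{-4}$, and then $r(V,K)$ for a uniform $k$-bit $K$.

We rely on two published results. The first is stated with the generator indexed by its seed length. Let (H) be the hypothesis that some language in $\mathrm{DTIME}(2^{O(n)})$ needs circuits of size $2^{\Omega(n)}$ for all large $n$.

**Theorem 11 (Generators of Impagliazzo and Wigderson)**

1. *([10], building on [2]; see also [21].) Suppose $\mathrm{EXP}\ne\mathrm{BPP}$. For every integer $e\ge1$ there is a map $\Gamma$ from $k$ bits to $k^e$ bits, computable in time $2^{O(k)}$, with the following property. No probabilistic algorithm running in time $k^e$ distinguishes the output of $\Gamma$ on a uniform seed from a uniform string with advantage $1/4$ for all large $k$.*
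2. *([9].) Suppose (H). For every constant $C$ there are an integer $e$ and a map from $ej$ bits to $2^j$ bits, computable in time $2^{O(j)}$, with the following property. For large $j$, no circuit of size $2^{Cj}$ distinguishes its output from a uniform string with advantage $1/10$.*

Let $D^*$ be the distribution on bit strings that has $\Pr[|z|\ge n]=n^{-3}$ and is uniform on each length. It belongs to $G_{\rm len}$.

For large $j$, put $s=2^j$ and $m=\lfloor s/10\rfloor$. We use two sequences of example distributions $\mu_j$.

- (a) $\mu_j=D^*$. In this case put $n_j=j$.
- (b) $\mu_j$ is uniform on strings of length $n_j=2^{\lfloor j/g\rfloor}$, for a fixed integer $g\ge1$.

A *$j$-sample* consists of $m$ training strings from $\mu_j$, and a test string from $\mu_j$ conditioned on having length $n_j$. The conditioning event has probability at least $j^{-4}$. With probability $1-o(1)$, all the strings have length at most $s$.

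The following observation will be used repeatedly. Say that an experiment has *weight* $W$ if it gives each combination of target and examples at most $W$ times its probability under the Teacher. In such an experiment, any learner that meets the time condition satisfies
$$\Pr[\text{error}]\le W\cdot\mathrm{err}(m)\qquad\text{and}\qquad\Pr\big[T>(100BWM)^{1/\delta}\big]\le0.01 .\tag{2}$$
The second statement is Markov's Inequality. Both also hold for randomised learners.

**Lemma 12 (A learner yields a statistical test)** *Let $\pi$ be broad, and let $\nu$ have infinite support. Let $L$, possibly randomised, meet the time condition under $\pi\times\nu$ and the distributions $\mu_j$ of sequence (a) or (b). Write $\epsilon_j$ for $\mathrm{err}(m)$ under $\mu_j$. There is a probabilistic test on strings $y\in\{0,1\}^s$, running in time $s^C$ for an integer constant $C\ge1$, with these properties.*

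1. *For large $j$, it accepts a uniform $y$ with probability at least $2/5$.*
2. *Suppose an algorithm maps each $k$-bit seed $\sigma$ to a string $y_\sigma\in\{0,1\}^s$ within time $t\ge s+k$. Here $k$ ranges over an infinite set, $j$ and $t$ depend on $k$, and $j\to\infty$. Then for some constant $C'$, the test accepts $y_\sigma$, for uniform $\sigma$, with probability at most*
$$\frac{O(k^aj^4\epsilon_j)}{\nu[\,cn_j^d\ge t^{C'}\,]}+o(1).$$

**Proof:** The test draws a $j$-sample, and rejects if any string is longer than $s$. This can be done with fair coins in time polynomial in $s$, up to statistical error $o(1)$. It labels the strings according to the table $y$ and runs $L$ for $s^{C_0}$ steps. It accepts just if $L$ halts *with the wrong label*.

For the first property, consider a $j$-sample together with the target $(\mathrm{tab}(y),c_1,d_1)$, for uniform $y$. This experiment has weight $s^aj^4/\nu(c_1,d_1)$. When all lengths are at most $s$, we have $M\le s^{O(1)}$. By (2), for a suitable $C_0$ the learner exceeds $s^{C_0}$ steps with probability at most $0.01+o(1)$.

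The $j$-bit prefix of the test string is uniform. With probability at least $1-m/s\ge0.9$, it is not a prefix of any training string. Its label is then a fair bit independent of the learner's input. So $L$ errs with probability at least $0.45$, and the test accepts with probability at least $0.44-o(1)$.

For the second property, let $V$ be the machine that, on input $(\sigma,z)$, computes $y_\sigma$ and accepts just if $\mathrm{tab}(y_\sigma)$ would accept $z$. On accepted strings of length at most $s$, the program $r(V,\sigma)$ takes at most $t^{C'}$ steps, for some $C'$. Accepted strings in the support of $\mu_j$ have length at least $n_j$. So whenever $cn_j^d\ge t^{C'}$, the target $(r(V,\sigma),c,d)$ agrees with the table on all strings of length at most $s$ in that support.

Draw $\sigma$ uniformly, draw $(c,d)$ from $\nu$ conditioned on this inequality, and draw a $j$-sample. This experiment has weight
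$$\frac{(k+1)^aj^4}{\gamma_V\;\nu[\,cn_j^d\ge t^{C'}\,]}.$$
The test accepts only when $L$ errs, so (2) gives the claim. □

**Theorem 13 U-predictability under $D_H$.** *Let $\pi$ and $\nu$ be broad, with $\pi\times\nu\in D_H$. The following are equivalent.*

1. $\mathrm{EXP}=\mathrm{BPP}$.
2. *The pair $(D_H,G_{\rm len})$ is U-predictable.*
3. *The single pair $(\pi\times\nu,D^*)$ is U-predictable by a possibly randomised learner.*

**Proof:** Statement 2 clearly implies statement 3.

*Statement 3 implies statement 1.* Suppose that $L$ is such a learner and that $\mathrm{EXP}\ne\mathrm{BPP}$. Take the test of Lemma 12 for sequence (a). Its exponent $C$ is fixed before any generator is chosen.

Choose an integer $g$ with $g\delta>2a+1$, and let $\Gamma$ be given by Theorem 11(1) with $e=gC+1$. For seeds of length $k$, put $j=\lfloor g\log k\rfloor$, so that $k^g/2<s\le k^g$. Let $y_\sigma$ be the first $s$ bits of $\Gamma(\sigma)$.

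Here $t=2^{O(k)}$, and $cn_j^d\ge2^{\log c+d}$. Since $\nu$ is broad,
$$\nu[\,cn_j^d\ge t^{C'}\,]=\Omega(k^{-a}).$$
Correctness gives $\epsilon_j=O(k^{-g\delta})$. So the test accepts $y_\sigma$ with probability $O(k^{2a-g\delta}\log^4k)+o(1)=o(1)$. It accepts a uniform string with probability at least $2/5$, and it runs in time at most $k^e$. All this holds for every large $k$, contradicting Theorem 11(1).

*Statement 1 implies statement 2.* Consider the following problem. The input is $k$ in unary, a labelled sample $S$ and an example $x$. The output is the label given to $x$ by the first hypothesis with $\lambda\le k$ that is consistent with $S$, or 0 if there is none.

On inputs of length $N$ there are $2^{O(k)}$ hypotheses to try, each with time-bound at most $k2^kN^k$. The problem is therefore in EXP, and hence in BPP. Fix a polynomial-time algorithm $A$ for it with error at most $1/k$. For some constant $e\ge1$, it uses at most $k^e$ coins when $k\ge2$, $S$ has $k^2$ examples and all lengths are at most $k^4$.

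The learner must be deterministic, so it takes its coins from the examples, as in [7]. It proceeds as follows.

1. Set $k=\lfloor m^{1/(3e)}\rfloor$, and let $S$ consist of the first $k^2$ labelled examples.
2. Split the remaining training examples into pairs. From each unequal pair take one bit, indicating which member is lexicographically first.
3. If fewer than $k^e$ bits result, or if $x_{m+1}$ or an example in $S$ is longer than $k^4$, output the label of $x_1$.
4. Otherwise run $A$ on $(k,S,x_{m+1})$, using these bits as coins.

For the finitely many $m$ with $k<2$, the learner outputs 0.

**Time complexity.** The time is polynomial in the total length of the examples, which is at most $M$.

**Correctness.** The target has $\lambda>k$ with probability at most $n_F/k$. When $\lambda\le k$, the first consistent hypothesis has expected error $O(1/k)$ by the Blumer Bound. The length check fails with probability at most $(k^2+1)n_G/k^4$.

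Given the unordered pairs, the extracted bits are uniform and independent of the target, $S$ and $x_{m+1}$. So errors of $A$ contribute at most $1/k$.

It remains to consider a shortage of bits. Let $q$ be the probability that two independent examples differ. If $q<m^{-1/2}$, then the label of $x_1$ is wrong for $x_{m+1}$ with probability below $m^{-1/2}$. Otherwise, for large $m$ there are at least $m/5$ pairs, and the number of bits is binomial with mean at least $\sqrt m/5$. Since $k^e\le m^{1/3}$, Chebyshev's Inequality bounds the probability of a shortage by $O(m^{-1/2})$.

Once $k\ge(n_Fn_G)^2$, the total error is $O(k^{-1/2})=m^{-\Omega(1)}$. This requires only a number of examples polynomial in $n_Fn_G$. □

Under the stronger hypothesis (H), the lower bound extends to much more rapidly decreasing distributions on time-bounds.

**Theorem 14 The time-bounds that a broad prior can support.** *Let $\pi$ be broad.*

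1. *Assume (H). If $(\pi\times\nu,G_{\rm len})$ is U-predictable, even by a randomised learner, then $d$ is bounded and $c$ has a polynomial tail.*
2. *Assume that $\mathrm P=\mathrm{NP}$ and that $|r|$ has a polynomial tail. Then these two conditions on $\nu$ are both necessary and sufficient.*

**Proof:** For Part 1, we may suppose that $\nu$ has infinite support. Use sequence (b) with $g=\lceil2/\delta\rceil$. Then $n_G\le as^{\delta/2}$, so correctness applies for large $j$ and gives $\epsilon_j=O(s^{-\delta})$.

For each setting of its coins, the test of Lemma 12 is a circuit of size $s^{O(1)}$. By Theorem 11(2), there is a generator with $k=O(j)$ and $t=s^{O(1)}$ whose output the test accepts with probability at least $0.3$, for all large $j$. Lemma 12 now gives a constant $C''$ such that
$$\nu[\,cn_j^d\ge s^{C''}\,]=O(j^{a+4}s^{-\delta}).$$

Since $n_j\ge s^{1/(2g)}$ for large $j$, the left side is at least $\nu[d\ge2gC'']$, which must therefore be zero. The left side is also at least $\nu[c\ge s^{C''}]$. As $s$ ranges over all large powers of two, $c$ has a polynomial tail.

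For Part 2, $\mathrm P=\mathrm{NP}$ implies (H) by the argument of Kannan [11]. The first truth table on $n$ variables with circuit size at least $2^{n/2}$ can be found in time $2^{O(n)}$ with an oracle in the polynomial hierarchy, and that hierarchy collapses to P. This proves necessity.

For sufficiency, let $d_0$ bound $d$. Finding a consistent hypothesis with $|r|\le\sqrt m$, $c\le m$ and $d\le d_0$ is an NP search problem, and evaluating it takes polynomial time. The target lies in this class except with probability $m^{-\Omega(1)}$. The Blumer Bound adds $O(m^{-1/2})$ to the error. □

**Remark 15 The hardness comes from the unknown bound.** Suppose $\mathrm P=\mathrm{NP}$. A learner that is told $(c,d)$ can search for a consistent program of length at most $\sqrt m$ in time polynomial in $M$. It therefore succeeds on $(D_H,G_{\rm len})$. But $\mathrm P=\mathrm{NP}$ gives $\mathrm{BPP}=\mathrm P\ne\mathrm{EXP}$. By Theorem 13, no learner then succeeds without being told.

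## 4 Directions for further research

The bounds in Theorem 7(3) differ by a factor of $\log m$. The loss arises because the diagonal program works through ordered samples. That program also relies on the learner being deterministic, and we make no unconditional claim about randomised learners.

Theorem 14 does not settle the case of a broad prior on programs when the degree is bounded and both $c$ and $|r|$ have polynomial tails. By Part 2 of that theorem, a negative result in this case would imply $\mathrm P\ne\mathrm{NP}$. The cryptographic methods of [4, 8] are the natural tools there.

## 5 Extension to speed-up learning

In the protocol of [14, Section 5.2], the Teacher also supplies a background theory $b$. Speed-up learning is the case in which $b$ is logically equivalent to the target program. Muggleton and Page suggest that this formulation will admit positive results. For the family $D_H$, the background theory does not change the answer.

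**Theorem 16 Speed-up learning under $D_H$.** *Use the logic programs of Example 2, and let the Teacher supply a program of its choice that is logically equivalent to the target program. Then $(D_H,G_{\rm len})$ is U-predictable if and only if $\mathrm{EXP}=\mathrm{BPP}$. The lower bound holds for randomised learners and needs only the example distribution $D^*$.*

**Proof:** If $\mathrm{EXP}=\mathrm{BPP}$, ignore $b$ and apply Theorem 13.

Suppose instead that $\mathrm{EXP}\ne\mathrm{BPP}$ and that $L$ is a learner with constants $B$ and $\delta$. We construct two equivalent targets that give $L$ the same input. One forces $L$ to be accurate, and the other forces it to be fast.

Put $g=\lceil9/\delta\rceil$, $j=\lfloor g\log k\rfloor$ and $s=2^j$, and use $j$-samples from sequence (a). For large $k$, the test described below takes time at most $s^C$, where the integer $C\ge1$ depends only on $L$. Take $\Gamma$ from Theorem 11(1) with $e=gC+1$. Read the beginning of its output as a pair $(v,y)$, where $v$ is an element of the field of size $2^{2k}$ and $y\in\{0,1\}^s$.

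**The background theory.** We fix $y$ by a masked fingerprint, in the spirit of Naor's commitment scheme [15]. For a field element $\xi$, let
$$K=\Big(\xi,\ v+\sum_{i=1}^sy_i\xi^i\Big)\in\{0,1\}^{4k}.$$
On input $(K,z)$, a machine $V$ finds the first seed whose pair $(v',y')$ produces $K$ with the given $\xi$. It accepts just if $|z|=j$ and the entry of $y'$ indexed by $z$ is 1. Let $b=r(V,K)$. This program has length $O(k)$, can be written down efficiently from $K$, and accepts within $2^{O(k)}$ steps whenever it accepts.

Suppose $(v,y)$ comes from a seed and $\xi$ is uniform. A pair $(v',y')$ with $y'\ne y$ produces the same $K$ only if $\xi$ is a root of a non-zero polynomial of degree at most $s$. So $V$ recovers $y$ except with probability $2^ks/2^{2k}=o(1)$.

Let $b^+$ be $b$ together with a ground fact $\bar z$ for each $z$ that $b$ accepts. These facts are entailed by $b$, so $b^+$ is logically equivalent to $b$. It has length $O(k+js)$, and it accepts each of these atoms within $|b^+|$ steps.

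**The prior.** Draw $k$, above a large constant, with probability proportional to $k^{-4}$. Draw the seed and $\xi$ uniformly. Let the target program be $b^+$ with probability $s^{-3}$, and $b$ otherwise. Let $d=1$, and draw $c=2^i$, for $i\ge1$, with probability proportional to $i^{-4}$. The description length has finite variance, so this prior lies in $D_H$. The Teacher always supplies $b$.

**Correctness.** Condition on $k$, on the target program being $b$, and on $c$ being large enough for $b$ to finish its accepting computations. The last event has probability $\Omega(k^{-3})$. With a $j$-sample, this experiment has weight $O(k^7j^4)$. By (2), $L$ errs with probability $O(k^{7-g\delta}j^4)=o(1)$.

**Time complexity.** Condition instead on $k$, on the target program being $b^+$, and on $c=2$. With a $j$-sample, this experiment has weight $O(k^4s^3j^4)\le s^5$ for large $k$. When all lengths are at most $s$, we have $M\le s^4$. By (2), $L$ halts within $s^{10/\delta}$ steps with probability at least $0.99-o(1)$.

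The background theory, examples and labels have the same joint distribution in the two experiments. So under this distribution $L$ is both correct and within $s^{10/\delta}$ steps with probability at least $0.99-o(1)$.

**The test.** Given $(v,y)$, draw $\xi$ and form $K$ and $b$. Draw a $j$-sample, rejecting if a string is longer than $s$. Label strings of length $j$ according to $y$, and label all others negative. Give $b$ and the sample to $L$. Accept just if $L$ returns the correct label within $s^{10/\delta}$ steps.

If $(v,y)$ comes from $\Gamma$, the test accepts with probability at least $0.99-o(1)$. If $(v,y)$ is uniform, then $K$ is independent of $y$. The test string is unseen with probability at least $0.9$, and its label is then independent of the learner's input. So the test accepts with probability at most $0.55+o(1)$.

The advantage exceeds $1/4$ for all large $k$, and the running time is at most $k^e$. This contradicts Theorem 11(1). □

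## 6 Conclusion

In U-learning, the prior on programs determines how long a learner may wait for a slow hypothesis. Under an exponential prior, large tables are improbable and the learner can afford a long search. Deterministic learning under every family of example distributions is then possible exactly when the degree is bounded and the logarithm of the coefficient has a polynomial tail.

Under a broad prior, the learner can wait only polynomially long on labels that look random. If the description of the time-bound also has a slowly decreasing distribution, and the prior lies in $D_H$, then learning is possible exactly when $\mathrm{EXP}=\mathrm{BPP}$. Negative results in this model can therefore be obtained without cryptography or average-case NP-hardness.
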